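# OPTIMALITY CONDITIONS IN DC-CONSTRAINED OPTIMIZATION: SHARP BOUNDS ON THE SET OF RIGHT-HAND SIDES WITHOUT MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laghdir's multiplier rule for minimizing a DC-function under the constraint $h_1(x)-h_2(x)-b\notin-\operatorname{int}Y_+$ can fail. For continuous convex data on a separable normed space and $b\in\mathbb R^m$, we determine how large the set of right-hand sides $b$ where it fails can be. If $h_2$ depends nonlinearly on at most $d\le3$ linear forms, a stronger rule holds at every local minimum for all $b$ outside a meager set of zero $\big(m-\frac{3-d}{4}\big)$-dimensional Hausdorff measure. No differentiability or constraint qualification is assumed. The exponent is optimal for $d=1,2,3$. For $d=4$ the rule can fail on a residual set.

*Key words and phrases.* Optimality conditions, DC-constraints, Lagrange multipliers, Hausdorff dimension, Baire category.

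## 1. Introduction

The object of this paper is the family of problems

$$\inf\big\{f_1(x)-f_2(x):\ h_1(x)-h_2(x)-b\notin-\operatorname{int}Y_+\big\},\qquad b\in Y.$$

Here $f_1,f_2$ are continuous convex functions on an open convex subset of a normed space $X$, and $h_1,h_2$ are continuous convex mappings into a space $Y$ ordered by a convex cone $Y_+$ with nonempty interior. We also allow finitely many constraints of this type, so that ordinary DC-programs with several inequalities are covered.

The main necessary condition of Laghdir [8, Proposition 4.2] asserts that, if $h_1-b$ satisfies Slater's condition, then every local minimum $\bar x$ has the following property.

**(WR)** For each $x^*\in\partial f_2(\bar x)$ there is $y^*\in Y_+^*$ such that $\langle y^*,h_1(\bar x)-h_2(\bar x)-b\rangle=0$ and
$$x^*\in\partial(f_1+y^*\circ h_2)(\bar x)-\partial(y^*\circ h_1)(\bar x).$$

In this generality the assertion is false (Example 3.1). Multiplier rules for related DC-programs were obtained under qualification conditions by Pang, Razaviyayn and Alvarado [11], Dolgopolik [6], and Correa, López and Pérez-Aros [5].

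Without a qualification condition, one can ask that multipliers exist for most $b$. Clarke [4] obtained them for Lebesgue almost every right-hand side of an inequality-constrained Lipschitz program, by means of calmness. Spingarn and Rockafellar [14] used Sard's theorem for sufficiently smooth data, and Bolte, Hochart and Pauwels [3] treated definable data. For DC-functions, the critical values form an $\mathcal H^{1/2}$-null set in one variable (Pavlica [12]) and a Lebesgue null set in two variables (Pavlica and Zajíček [13]). In three variables Sard's theorem fails, by Whitney's example [15].

Our aim is to find the optimal statement of this kind for DC data. We replace (WR) by a stronger rule, in which the supporting functionals and the subgradients of $h_1$ are prescribed arbitrarily. Let $\mathcal E$ be the set of those $b$ for which this rule fails at some local minimum. The size of $\mathcal E$ is governed by the *rank* of $h_2$, that is, the number of linear forms on which $h_2$ depends nonlinearly. The rank never exceeds $\dim X$. For $X$ separable and $Y=\mathbb R^m$ we prove the following.

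| Rank of $h_2$ | $\mathcal E$ is always | $\mathcal E$ can be |
|---|---|---|
| $0$ | empty | |
| $1$ | meager and $\mathcal H^{m-1/2}$-null | of dimension $m-1/2$ |
| $2$ | meager and $\mathcal H^{m-1/4}$-null | of dimension $m-1/4$ |
| $3$ | meager and Lebesgue null | of dimension $m$ |
| unrestricted | Lebesgue null | residual, already in rank $4$ |

The examples in the last column have a linear objective, and in them even (WR) fails at a global minimum. For $m=1$ and rank $4$, the set $\mathcal E$ can contain any prescribed null set.

The Lebesgue null statement is an adaptation of Clarke's argument, the case of rank $0$ is elementary, and the exponent in rank $1$ is the one suggested by [12]. The principal new results are the exponent $m-1/4$, meagerness in rank $3$, and the examples showing that neither can be improved. The sufficient conditions of [8] are not considered here.

Section 2 fixes the setting. Section 3 describes what happens at a local minimum without multipliers. The upper bounds are proved in Section 4 and their sharpness in Section 5.

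## 2. Definitions and notations

Let $X$ be a real normed space and $\Omega\subset X$ a nonempty open convex set. Let $Y$ be a real Hausdorff topological vector space and $Y_+\subset Y$ a convex cone, and fix $e\in\operatorname{int}Y_+$. The functions $f_1,f_2:\Omega\to\mathbb R$ are continuous and convex, and the mappings $h_1,h_2:\Omega\to Y$ are continuous and $Y_+$-convex. For extended-valued continuous data as in [8], $\Omega$ is the common domain. We write $f=f_1-f_2$ and $h=h_1-h_2$. The symbol $\partial$ denotes the subdifferential of convex analysis, and $K^*$ denotes the positive polar of a cone $K$.

Given closed convex cones $K_1,\dots,K_r$ with $Y_+\subset K_i\ne Y$, consider

$$(\mathcal P_b)\qquad\inf\{f(x):x\in C_b\},\qquad C_b:=\{x\in\Omega:\ h(x)-b\notin-\operatorname{int}K_i,\ i=1,\dots,r\}.$$

The problem of the Introduction corresponds to $r=1$ and $K_1=\operatorname{cl}Y_+$. The choice $Y_+=\mathbb R^m_+$, $r=m$, $K_i=\{y:y_i\ge0\}$ gives $m$ scalar DC-inequalities.

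Put $B_i=\{y^*\in K_i^*:\langle y^*,e\rangle=1\}\subset Y_+^*$. By separation,

$$y\notin-\operatorname{int}K_i\iff\langle y^*,y\rangle\ge0\ \text{ for some }y^*\in B_i.\tag{2.1}$$

Thus, if $b'-b\in Y_+$, the $i$-th constraint of $(\mathcal P_{b'})$ implies that of $(\mathcal P_b)$.

The active set at $\bar x\in C_b$ is $I=I(\bar x,b)=\{i:h(\bar x)-b\in-K_i\}$. The other constraints hold in a neighborhood of $\bar x$. A *selection* at $\bar x$ consists of

$$x^*\in\partial f_2(\bar x),\qquad y_i^*\in B_i\ \text{ with }\langle y_i^*,h(\bar x)-b\rangle=0,\qquad u_i^*\in\partial(y_i^*\circ h_1)(\bar x)\qquad(i\in I).$$

Selections exist, by (2.1) and continuity. The strong rule reads as follows.

**(SR)** Every selection at $\bar x$ admits multipliers, that is, numbers $\lambda_i\ge0$ such that
$$x^*+\sum_{i\in I}\lambda_iu_i^*\in\partial\Big(f_1+\sum_{i\in I}\lambda_i\,y_i^*\circ h_2\Big)(\bar x).$$

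It implies (WR), with $y^*=\sum\lambda_iy_i^*$. For $I=\emptyset$ it says that $\partial f_2(\bar x)\subset\partial f_1(\bar x)$. So it contains both conclusions of [8, Proposition 4.2]. We define

$$\begin{aligned}\mathcal E&=\{b\in Y:\text{(SR) fails at some local minimum of }(\mathcal P_b)\},\\ \mathcal E_0&=\{b\in Y:\text{(WR) fails at some global minimum of }(\mathcal P_b)\}\subset\mathcal E.\end{aligned}$$

We say that $h_2$ has *rank at most $d$* if $h_2=\hat h\circ A+L$, where $A:X\to\mathbb R^d$ is a continuous linear surjection, $L:X\to Y$ is continuous and linear, and $\hat h$ maps $A(\Omega)$ into $Y$. No such restriction is ever placed on $f_1$, $f_2$ or $h_1$.

We write $\mathcal H^s$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension. The least number of sets of diameter at most $\rho$ that cover $T$ is $\operatorname{cov}(T,\rho)$. The letter $C$ denotes constants that may change from line to line.

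Besides standard convex calculus and the theorems of Lebesgue and Vitali, we use the following facts.

**(F1)** [7] If finitely many convex functions on $\Omega$ are nowhere simultaneously negative, then some convex combination of them is nonnegative on $\Omega$.

**(F2)** [9, Chapter 8] A compact set $E\subset\mathbb R^m$ has $\mathcal H^s(E)>0$ if and only if it carries a probability measure $\mu$ with $\mu(B(y,\rho))\le C\rho^s$ for all balls. Moreover, $\dim_H(\mathbb R^k\times E)\ge k+\dim_HE$.

**(F3)** [9, Theorem 2.12] Let $\nu$ be a finite Borel measure on $\mathbb R^k$, and let $\theta(p)=\liminf_{\delta\to0}\delta^{-k}\nu(B(p,\delta))$. If $\theta<\infty$ $\nu$-almost everywhere, then $\nu$ is absolutely continuous, with density a constant multiple of $\theta$.

**(F4)** [15] There is a $C^2$ function on $\mathbb R^3$ that is not constant on some arc of its critical points.

## 3. Necessary conditions associated with a fixed right-hand side

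**Example 3.1.** Let $X=Y=\mathbb R$, $Y_+=\mathbb R_+$, $b=0$ and
$$f_1(x)=x,\qquad f_2=0,\qquad h_1=-1,\qquad h_2(x)=x^2-1.$$
The only feasible point is $\bar x=0$, and all hypotheses of [8, Proposition 4.2(i)] hold. But (WR) reads $0\in\{1\}$.

The proof in [8] applies Proposition 3.2 of that paper, which requires continuity, to an auxiliary objective containing an indicator function. That objective is not continuous at the point considered.

To a selection at $\bar x$ we attach the convex functions

$$F(x)=f_1(x)-f_1(\bar x)-\langle x^*,x-\bar x\rangle,\qquad D_i(x)=\langle y_i^*,h_2(x)-h_2(\bar x)\rangle-\langle u_i^*,x-\bar x\rangle.$$

They vanish at $\bar x$, and the subgradient inequalities give

$$f(x)-f(\bar x)\le F(x),\qquad\langle y_i^*,h(x)-b\rangle\ge-D_i(x)\qquad(x\in\Omega,\ i\in I).\tag{3.1}$$

Numbers $\lambda_i\ge0$ are multipliers exactly when $F+\sum\lambda_iD_i\ge0$ on $\Omega$. The next proposition rests on this familiar linearization; compare [6, 11].

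**Proposition 3.1.** *Let $\bar x$ be a local minimum of $(\mathcal P_b)$, and consider a selection at $\bar x$ that admits no multipliers. Then:*

(i) *There are $\mu_i\ge0$ $(i\in I)$ with $\sum\mu_i=1$ and $\sum\mu_iD_i\ge0$ on $\Omega$.*

(ii) *For any $p_i^*\in\partial(y_i^*\circ h_2)(\bar x)$ there is $\tilde x\in\Omega$ with $F(\tilde x)<0$ and $\langle p_i^*-u_i^*,\tilde x-\bar x\rangle\le0$ for all $i\in I$.*

(iii) *The mapping $h_2$ is not affine.*

*Proof.* By (2.1) and (3.1), a point $x$ near $\bar x$ with $D_i(x)\le0$ for all $i\in I$ is feasible, and so $F(x)\ge0$. By convexity, the implication

$$D_i(x)\le0\ \ (i\in I)\ \Longrightarrow\ F(x)\ge0\tag{3.2}$$

holds on all of $\Omega$.

(i) By (F1), some convex combination of $F$ and the $D_i$ is nonnegative. The coefficient of $F$ is zero, since there are no multipliers.

(ii) Otherwise $\bar x$ minimizes $F$ under the linear constraints $\langle p_i^*-u_i^*,x-\bar x\rangle\le0$. The sum rule and Farkas' lemma then give $\lambda_i\ge0$ with $F+\sum\lambda_i\langle p_i^*-u_i^*,\cdot-\bar x\rangle\ge0$. Since $D_i\ge\langle p_i^*-u_i^*,\cdot-\bar x\rangle$, the $\lambda_i$ are multipliers, a contradiction.

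(iii) If $h_2$ is affine, then $D_i=\langle p_i^*-u_i^*,\cdot-\bar x\rangle$, and (ii) contradicts (3.2). $\square$

**Remark 3.1.** By (iii), $\mathcal E=\emptyset$ when $h_2$ is affine, even without Slater's condition. For $r=1$, part (i) gives a pointwise correction of [8, Proposition 4.2(i)]. Namely, (WR) holds at a local minimum $\bar x$ whenever some $y^*\in B_1$ with $\langle y^*,h(\bar x)-b\rangle=0$ satisfies $\partial(y^*\circ h_1)(\bar x)\not\subset\partial(y^*\circ h_2)(\bar x)$.

## 4. Necessary conditions associated with the family $(\mathcal P_b)$

In this section $X$ is separable. Let $\mathcal U$ be a countable base of the topology of $\Omega$ consisting of open balls on which $f$ is bounded. For $U\in\mathcal U$ put
$$v_U(b)=\inf\{f(x):x\in U\cap C_b\}.$$
This function is nondecreasing for the order of $Y$. We begin with a localized form of Clarke's argument [4].

**Proposition 4.1.** *The set $\mathcal E$ meets every line with direction in $\operatorname{int}Y_+$ in a null set. If $Y=\mathbb R^m$, then $\mathcal E$ is Lebesgue null.*

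*Proof.* Changing $e$ only rescales the selections, so it suffices to treat lines with direction $e$. Let
$$Z_U=\Big\{b:\ v_U(b)<\infty,\ \ \sup_{j\ge1}j\big(v_U(b)-v_U(b-e/j)\big)=\infty\Big\}.$$
Monotone functions are differentiable almost everywhere, so $Z_U$ meets each such line in a null set.

Let $b\in\mathcal E$. Take a local minimum $\bar x$ and a selection without multipliers, and choose $U\ni\bar x$ with $f(\bar x)=v_U(b)$. Suppose that $b\notin Z_U$. By monotonicity there is $c>0$ with $v_U(b-te)\ge v_U(b)-ct$ for $0\le t\le1$.

For $x$ near $\bar x$, let $t(x)$ be the largest of $0$ and the numbers $D_i(x)$. By (3.1), $x\in C_{b-t(x)e}$, and hence $F(x)+c\,t(x)\ge0$. By convexity this inequality holds on $\Omega$. Applying (F1) to $F$ and the functions $F+cD_i$ yields multipliers, a contradiction. Thus $\mathcal E\subset\bigcup_UZ_U$.

Finally, let $Y=\mathbb R^m$. Each set $\{v_U>c\}$ is stable under addition of $Y_+$. Its boundary therefore meets each line with direction $e$ at most once, and is null. So $v_U$ and $Z_U$ are measurable, and Fubini's theorem applies. $\square$

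To go further, we record two inequalities that hold between any two exceptional values on a line.

Call a compact set $T\subset\mathbb R$ *$d$-admissible* if there exist a convex function $H$ on an open convex set $O\subset\mathbb R^d$, a compact set $Q\subset O$, and elements
$$\xi_t\in Q,\qquad p_t\in\partial H(\xi_t),\qquad s_t\in[0,1]\qquad(t\in T)$$
with the following property. Setting $\Delta_t(z)=H(z)-H(\xi_t)-\langle p_t,z-\xi_t\rangle$, we have, for all $t<t'$ in $T$,

$$\Delta_{t'}(\xi_t)\ge t'-t,\tag{4.1}$$

$$\Delta_{t'}(z)\ge t'-t\quad\text{for some }z\in Q\text{ with }|z-\xi_{t'}|\le s_{t'}-s_t.\tag{4.2}$$

By (4.2), $t\mapsto s_t$ is strictly increasing. By (4.1),

$$\langle p_t-p_{t'},\xi_t-\xi_{t'}\rangle=\Delta_t(\xi_{t'})+\Delta_{t'}(\xi_t)\ge|t-t'|.\tag{4.3}$$

**Lemma 4.1.** *Let $Y=\mathbb R^m$, and let $h_2$ have rank at most $d$, where $d\ge1$. Then $\mathcal E$ is covered by countably many compact sets $E$ such that $\{t:b_0+te'\in E\}$ is $d$-admissible for all $b_0\in Y$ and all $e'\in e+\operatorname{int}Y_+$.*

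*Proof.* Subtracting $L$ from both $h_1$ and $h_2$ changes neither the problem nor (SR). So we may assume that $h_2=\hat h\circ A$, and also that $\|A\|\le1$. Put $O=A(\Omega)$. We keep only those $U\in\mathcal U$ for which $\operatorname{cl}A(U)\subset O$; they still form a base.

The set $\{y^*\in Y_+^*:\langle y^*,e\rangle\le r+1\}$ is bounded. Hence a large multiple $y_0^*$ of a relative interior point of $Y_+^*$ satisfies $y_0^*-y^*\in Y_+^*$ for every $y^*$ in this set. The function $H=y_0^*\circ\hat h$ is convex on $O$.

*Step 1: data attached to $b\in\mathcal E$.* Fix a local minimum $x_b$, a selection without multipliers, and $\mu_i,p_i^*,\tilde x$ as in Proposition 3.1. Let $n_b$ be the unit vector in the direction of $\tilde x-x_b$, and put
$$R_i=D_i-\langle p_i^*-u_i^*,\cdot-x_b\rangle\ge0,\qquad\vartheta=\sum_{i\in I}R_i+\sum_{i\in I}\mu_iD_i\ge0.$$
Up to an affine function, $\vartheta$ equals $\sum(1+\mu_i)\,y_i^*\circ h_2$. So $H\circ A-\vartheta$ is continuous and convex. A subgradient $q^*$ of it at $x_b$ satisfies
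$$H(Ax)-H(Ax_b)-\langle q^*,x-x_b\rangle\ge\vartheta(x)\ge0\qquad(x\in\Omega).$$
Thus $q^*$ vanishes on $\ker A$, and $q^*=A^*p_b$ with $p_b\in\partial H(\xi_b)$, where $\xi_b=Ax_b$.

Put $\Delta_b(z)=H(z)-H(\xi_b)-\langle p_b,z-\xi_b\rangle$. Since $D_i\le R_i$ on the ray $x_b+\mathbb R_+n_b$, we obtain

$$\Delta_b\circ A\ge\sum_{i\in I}\mu_iD_i\ \text{ on }\Omega,\qquad\Delta_b\circ A\ge\max_{i\in I}D_i\ \text{ on }\Omega\cap(x_b+\mathbb R_+n_b).\tag{4.4}$$

*Step 2: a countable decomposition.* For $U\in\mathcal U$, $I\subset\{1,\dots,r\}$ and integers $j\ge1$ and $l$, let $E'$ be the set of $b\in\mathcal E$ such that:

- $|b|\le j$ and $I(x_b,b)=I$;
- $f(x_b)=v_U(b)\in[l/j^2,(l+1)/j^2)$;
- for $0\le\tau\le1/j$, the point $x_b+\tau n_b$ lies in $U$, satisfies the constraints of $(\mathcal P_b)$ with $i\notin I$, and $f(x_b+\tau n_b)\le f(x_b)-\tau/j$.

These countably many sets cover $\mathcal E$, because of (3.1), the convexity of $F$, and $F(\tilde x)<0$. Fix one of them. Put $Q=\operatorname{cl}A(U)$ and $s_b=jf(x_b)-l/j\in[0,1/j)$.

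*Step 3: comparison of two points.* Let $b,b'\in E'$ and $a>0$ satisfy $b'-b-ae\in Y_+$. Denote the data of $b'$ by primes. By (3.1),

$$\langle y_i^{*\prime},h(x)-b\rangle\ge a-D_i'(x)\qquad(x\in\Omega,\ i\in I).\tag{4.5}$$

At $x=x_b$ the left-hand side is nonpositive, since $i$ is active there. So $D_i'(x_b)\ge a$ for all $i\in I$, and (4.4) gives
$$\Delta_{b'}(\xi_b)\ge a.\tag{4.6}$$

Next, $w=s_{b'}-s_b$ lies in $[0,1/j)$, since $v_U$ is nondecreasing. For $w<\tau\le1/j$, the point $x=x_{b'}+\tau n_{b'}$ lies in $U$ and satisfies $f(x)<f(x_b)$. Hence it violates some constraint $i$ of $(\mathcal P_b)$. It then violates the same constraint of $(\mathcal P_{b'})$, so $i\in I$. By (2.1) and (4.5), $D_i'(x)>a$. Using (4.4) and letting $\tau\downarrow w$, we find that $z=A(x_{b'}+wn_{b'})\in Q$ satisfies
$$\Delta_{b'}(z)\ge a,\qquad|z-\xi_{b'}|\le s_{b'}-s_b.\tag{4.7}$$

*Step 4: passage to the closure.* Let $E=\operatorname{cl}E'$ and $T=\{t:b_0+te'\in E\}$. The subgradients of $H$ are bounded on $Q$. For each $t\in T$ we can therefore choose $b_\nu(t)\in E'$ tending to $b_0+te'$, along which $(\xi_b,p_b,s_b)$ converges. Call the limit $(\xi_t,p_t,s_t)$; then $p_t\in\partial H(\xi_t)$. For $t<t'$,
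$$b_\nu(t')-b_\nu(t)-(t'-t)e\longrightarrow(t'-t)(e'-e)\in\operatorname{int}Y_+.$$
So (4.6) and (4.7) hold with $a=t'-t$ for large $\nu$. Since $Q$ is compact, passing to the limit gives (4.1) and (4.2). $\square$

The next two lemmas use Minty's change of variables $(\xi,p)\mapsto\xi+p$ [10], through the inequality

$$|(\xi+p)-(\xi'+p')|^2\ge4\langle p-p',\xi-\xi'\rangle.\tag{4.8}$$

Condition (4.3) alone separates points in these variables, which gives the exponent $d/2$. Condition (4.2) allows us to separate whole segments.

**Lemma 4.2.** *Let $d\in\{1,2\}$ and $\beta=(d+1)/4$. If $T$ is $d$-admissible, then $\operatorname{cov}(T,\rho)=o(\rho^{-\beta})$ as $\rho\to0$.*

*Proof.* Let $0<a\le1$. Let $(t_i,t_i')$, $1\le i\le M$, be disjoint intervals with endpoints in $T$ and lengths at least $a$, and put $w_i=s_{t_i'}-s_{t_i}$. We claim that

$$M^2\le Ca^{-2\beta}\sum_iw_i,\tag{4.9}$$

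with $C$ independent of $a$ and of the intervals.

Write $\xi_i,p_i,\Delta_i$ for the data at $t_i'$. By (4.2) there is $z_i\in Q$ with $|z_i-\xi_i|\le w_i$ and $\Delta_i(z_i)\ge a$. Choose $g_i\in\partial\Delta_i(z_i)$ and put $c_i=\langle g_i,z_i-\xi_i\rangle$. Then
$$a\le c_i\le|g_i|w_i,\qquad\langle g_i,z-\xi_i\rangle\le\Delta_i(z)+c_i\quad(z\in O).$$
Consequently, each $q_i=p_i+\eta g_i$ with $0\le\eta\le a/(4c_i)$ satisfies
$$\langle q_i-p_i,z-\xi_i\rangle\le\tfrac14(\Delta_i(z)+a)\qquad(z\in O).$$
For $i\ne j$ we have $|t_i'-t_j'|\ge a$, so (4.3) gives
$$\langle q_i-q_j,\xi_i-\xi_j\rangle\ge\tfrac34\big(\Delta_i(\xi_j)+\Delta_j(\xi_i)\big)-\tfrac a2\ge\tfrac a4.$$

By (4.8), the segments $\{\xi_i+p_i+\eta g_i:0\le\eta\le a/(4c_i)\}$ are at mutual distances at least $\sqrt a$. They lie in a fixed ball, and the $i$-th has length at least $a/(4w_i)$. Their open $\sqrt a/2$-neighborhoods are disjoint, so a comparison of volumes yields
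$$\sum_i a^{(d-1)/2}\,\frac a{w_i}\le C.$$
Since $M^2\le(\sum w_i)(\sum w_i^{-1})$, this proves (4.9).

As $\sum w_i\le1$, an $a$-separated subset of $T$ has $O(a^{-\beta})$ points. Since $\beta<1$, the set $T$ is null.

We now count gaps, as in [2]; a gap is a bounded component of $\mathbb R\setminus T$. Let $G_j$ be the number of gaps with length in $[2^{-j},2^{1-j})$. The increments of $s$ over all gaps add up to at most $1$. Hence (4.9) gives $\sum_{j\ge1}(2^{-\beta j}G_j)^2\le C$, and so $G_j=o(2^{\beta j})$. The $\rho$-neighborhood of $T$ therefore has measure at most
$$C\rho+\sum_{j\ge1}G_j\min\{2^{1-j},2\rho\}=o(\rho^{1-\beta}),$$
which implies the assertion. $\square$

**Lemma 4.3.** *Every $3$-admissible set $T$ is Lebesgue null.*

*Proof.* Extend $t\mapsto s_t$ to a nondecreasing function on $\mathbb R$. Almost every $t'\in T$ is a limit from the left of points of $T$ and a point where this function has a finite derivative. For such $t'$, (4.2) provides $c>0$ and points $z\to\xi_{t'}$, $z\neq\xi_{t'}$, with $\Delta_{t'}(z)\ge c|z-\xi_{t'}|$. So $H$ is not differentiable at $\xi_{t'}$. It remains to show that
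$$T'=\{t\in T:\partial H(\xi_t)\text{ is not a singleton}\}$$
is null.

For $t\in T'$ put $Z_t=\xi_t+\frac12(p_t+\partial H(\xi_t))$. By (4.3), (4.8) and the monotonicity of $\partial H$,
$$|z-z'|^2\ge2|t-t'|\qquad(z\in Z_t,\ z'\in Z_{t'}).$$
Each $Z_t$ contains a nondegenerate segment, so it meets one of the countably many planes on which a coordinate has a fixed rational value.

Fix such a plane $\Pi$, and let $Z$ be the closure of $\Pi\cap\bigcup_tZ_t$; it is compact. The function equal to $t$ on $\Pi\cap Z_t$ extends to $\tau:Z\to\mathbb R$ with
$$|\tau(z)-\tau(z')|\le|z-z'|^2.$$
It suffices to prove that $\tau(Z)$ is null. We use the density argument known from Sard's theorem for $C^{1,1}$ functions; see [1].

The part of $Z$ in a disc of radius $\rho$ is mapped to a set of diameter at most $4\rho^2$. So $\tau$ maps sets of zero area to null sets.

Fix an integer $\nu\ge1$, and let $z$ be a density point of $Z$ in $\Pi$. If $z'\in Z$ is close enough to $z$, each point $z+i(z'-z)/\nu$, $0<i<\nu$, lies within $|z'-z|/\nu$ of $Z$. Joining $z$ to $z'$ through these nearby points of $Z$ gives
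$$|\tau(z')-\tau(z)|\le\nu\big(3|z'-z|/\nu\big)^2=9|z'-z|^2/\nu.$$
By Vitali's theorem, almost all of $Z$ is covered by disjoint discs of radii $\rho_i\le1$, centered at density points, on which this estimate holds. The outer measure of $\tau(Z)$ is thus at most $\sum18\rho_i^2/\nu\le C/\nu$. Let $\nu\to\infty$. $\square$

Fubini's theorem is not available for fractional Hausdorff measures. We replace it by a variant of the Marstrand–Mattila slicing argument [9, Chapters 9 and 10].

**Lemma 4.4.** *Let $E\subset\mathbb R^m$ be compact and $0<\beta<1$. Suppose that $\operatorname{cov}(E\cap\ell,\rho)=o(\rho^{-\beta})$ for every line $\ell$ whose direction lies in a given nonempty open set. Then $\mathcal H^{m-1+\beta}(E)=0$.*

*Proof.* The case $m=1$ is immediate, so let $m\ge2$. After a linear change of coordinates, the given directions include $(v,1)$ for all $v$ in the unit ball $V$ of $\mathbb R^{m-1}$. For $y=(z,t)$ put $\pi_vy=z-tv$. Then

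$$\big|\{v\in V:|\pi_vy|\le\delta\}\big|\le C\delta^{m-1}|y|^{1-m}.\tag{4.10}$$

Indeed, this is trivial if $|y|\le2\delta$. Otherwise the set is empty unless $|t|\ge|y|/4$, and it lies in a ball of radius $\delta/|t|$.

Suppose that $\mathcal H^{m-1+\beta}(E)>0$, and take $\mu$ from (F2). Summing over dyadic annuli gives

$$\iint_{|y-y'|\le\rho}|y-y'|^{1-m}\,d\mu\,d\mu\le C\rho^\beta\qquad(\rho>0).\tag{4.11}$$

Let $\mu_v$ be the image of $\mu$ under $\pi_v$, and let $\theta(v,p)=\liminf_{\delta\to0}\delta^{1-m}\mu_v(B(p,\delta))$. Fatou's lemma, (4.10) and (4.11) give $\int_V\int\theta\,d\mu_v\,dv<\infty$. By (F3), $\theta>0$ on a subset of $V\times\mathbb R^{m-1}$ of positive Lebesgue measure.

Now put
$$\Gamma_\rho(v,p)=\liminf_{\delta\to0}\delta^{2-2m}(\mu\times\mu)\{(y,y'):\ \pi_vy,\pi_vy'\in B(p,\delta),\ |y-y'|\le\rho\},$$
where $\delta$ and $\rho$ run through the reciprocals of the integers. Integrating first in $p$, and then using (4.10) and (4.11), we get $\int_V\int\Gamma_\rho\,dp\,dv\le C\rho^\beta$. Hence $\liminf_{\rho\to0}\rho^{-\beta}\Gamma_\rho<\infty$ almost everywhere.

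For fixed $(v,p)$, the set $E\cap\pi_v^{-1}(p)$ is covered by $n_\rho=o(\rho^{-\beta})$ open balls of diameter $\rho$. By compactness, these balls cover $E\cap\pi_v^{-1}(B(p,\delta))$ for small $\delta$. The Cauchy–Schwarz inequality then gives $\theta^2\le n_\rho\Gamma_\rho$. So $\theta=0$ almost everywhere, a contradiction. $\square$

The four lemmas combine into our main necessary condition.

**Theorem 4.1.** *Under the assumptions of Section 2, let $X$ be separable, let $Y=\mathbb R^m$, and let $h_2$ have rank at most $d\in\{1,2,3\}$. Then there are compact sets $E_1,E_2,\ldots\subset\mathbb R^m$ with*
$$\mathcal H^{\,m-(3-d)/4}(E_j)=0$$
*such that, for every $b\notin\bigcup_jE_j$, the rules* (SR) *and* (WR) *hold at every local minimum of $(\mathcal P_b)$. In particular, $\mathcal E$ is meager.*

*Proof.* Take the sets given by Lemma 4.1. For $d=1,2$, apply Lemmas 4.2 and 4.4, noting that $m-1+\frac{d+1}4=m-\frac{3-d}4$. For $d=3$, apply Lemma 4.3 and Fubini's theorem. In each case the sets are compact and Lebesgue null, hence nowhere dense. $\square$

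## 5. Sharpness of the necessary conditions

In this section $Y=\mathbb R^m$, the cones are arbitrary as in Section 2, and $\Omega=X$. Put
$$\kappa(b)=\max_{1\le i\le r}\ \min_{y^*\in B_i}\langle y^*,b\rangle.$$
This function is Lipschitz, and $\kappa(b+te)=\kappa(b)+t$. If $\Pi$ is a hyperplane complementary to $e$, then $(b',t)\mapsto b'+(t-\kappa(b'))e$ is a bi-Lipschitz map of $\Pi\times\mathbb R$ onto $\mathbb R^m$. It carries $\Pi\times N$ onto $\kappa^{-1}(N)$ for every $N\subset\mathbb R$.

Call $N\subset\mathbb R$ *$d$-realizable* if there exist a convex function $H:\mathbb R^d\to\mathbb R$, a nonempty set $\Sigma$ of points where $H$ is differentiable, and a strictly increasing function $g:\mathbb R\to\mathbb R$, such that $N=\{g(\xi_1):\xi\in\Sigma\}$ and

$$g'(\xi_1)=0,\qquad g(\xi_1)-g(z_1)\le\Delta_\xi(z)\qquad(\xi\in\Sigma,\ z\in\mathbb R^d).\tag{5.1}$$

Here $z_1$ is the first coordinate of $z$, and $\Delta_\xi(z)=H(z)-H(\xi)-\langle\nabla H(\xi),z-\xi\rangle$.

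**Lemma 5.1.** *Let $N$ be $d$-realizable and $\dim X\ge d$. Then there are data with $f_1$ linear, $f_2=0$ and $h_2$ of rank at most $d$, such that $\kappa^{-1}(N)\subset\mathcal E_0$.*

*Proof.* Define
$$G(z)=\sup_{\xi\in\Sigma}\big\{g(\xi_1)+H(\xi)+\langle\nabla H(\xi),z-\xi\rangle\big\}.$$
By (5.1),
$$g(\xi_1)-\Delta_\xi(z)\le G(z)-H(z)\le g(z_1)\qquad(\xi\in\Sigma,\ z\in\mathbb R^d).$$
So $G$ is finite and convex. At each $\xi\in\Sigma$, the function $G-H$ has value $g(\xi_1)$ and derivative zero.

Take a continuous linear surjection $A:X\to\mathbb R^d$, and put
$$f_1(x)=(Ax)_1,\qquad h_1(x)=G(Ax)\,e,\qquad h_2(x)=H(Ax)\,e.$$
By (2.1), $C_b=\{x:(G-H)(Ax)\ge\kappa(b)\}$. Let $\kappa(b)=g(\xi_1)$ with $\xi\in\Sigma$, and let $A\bar x=\xi$. Then $\bar x$ is feasible. Every feasible $x$ satisfies $g(f_1(x))\ge g(\xi_1)$, so $\bar x$ is a global minimum. For every $y^*\in Y_+^*$,
$$\partial(f_1+y^*\circ h_2)(\bar x)-\partial(y^*\circ h_1)(\bar x)=\{f_1\}.$$
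This set does not contain $0$, so (WR) fails. $\square$

For $d\le3$ we obtain $H$ by repeatedly concentrating curvature on thin boxes. The next lemma performs one step. Its auxiliary function $\psi$ is a finite version of Whitney's construction [15].

**Lemma 5.2.** *Let $d\in\{1,2,3\}$. There is $c>0$ with the following property. For $k\ge1$ put*
$$M_k=2k^2\,2^{(d+1)k},\qquad a_k=c\,k^{-4}16^{-k}.$$
*Then there exist numbers $w_k,\ell_k$ with $2a_k\le w_k\le\ell_k\le\frac12$, a family of $M_k$ translates of $[0,w_k]\times[0,\ell_k]^{d-1}$, and a function $\varphi_k\in C_c^\infty((0,1)^d)$, such that:*

(i) *the boxes lie in $[\frac14,\frac34]^d$ and have disjoint projections on the first axis;*

(ii) *$|\nabla\varphi_k|\le1$ and $\nabla^2\varphi_k\ge-\mathrm{Id}$ everywhere;*

(iii) *$\nabla^2\varphi_k\ge2a_k\operatorname{diag}(w_k^{-2},\ell_k^{-2},\dots,\ell_k^{-2})$ on each box.*

*Proof.* Write points as $(s,y)\in\mathbb R\times\mathbb R^q$, where $q=d-1$. Put
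$$J=2k,\qquad L=2^{qJ},\qquad n=J^22^{(2-q)k},\qquad\sigma_j=2^{-j-1}(1-1/J)^j\quad(0\le j\le J).$$
Note that $\sigma_j\ge2^{-j-3}$ and that $4$ divides $n$. The constants below do not depend on $k$.

*Step 1: a function with many plateaus.* Let $q\ge1$, and let $[\frac14,\frac34]^q$ be the cube of generation $0$. Divide each cube of generation $j-1$ into $2^q$ equal subcubes, numbered $0,\dots,2^q-1$. Shrink each subcube about its center by the factor $1-1/J$. This gives the cubes of generation $j$, which have side $\sigma_j$.

For each of them take a smooth cutoff function, equal to $1$ on it and supported in the interior of the unshrunk subcube. Its derivatives of orders one and two can be bounded by $CJ2^j$ and $CJ^24^j$. Multiply the cutoff by $2^{-qj}$ times the number of the subcube, and let $\psi$ be the sum of all these functions for $1\le j\le J$.

On the $L$ cubes of generation $J$, the function $\psi$ takes the distinct constant values $0,1/L,\dots,(L-1)/L$. The supports within one generation are disjoint, so
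$$|\nabla\psi|\le CJ^2\le Cn,\qquad\|\nabla^2\psi\|\le CJ^32^{(2-q)J}\le Cn^2.$$
For $q=0$ take $\psi=0$, the only cube being the point $\mathbb R^0$.

*Step 2: concentration of curvature.* Choose a smooth $1$-periodic function $\omega\ge0$ of mean $1$ with $\omega\ge2L$ on $[0,1/(4L)]$. Let $P$ be the $1$-periodic function with $P''=\omega-1$ and $P(0)=0$. Then $|P|,|P'|\le2$ and $P''\ge-1$, and $P''\ge L$ on $[0,1/(4L)]$. Put
$$\Phi(s,y)=n^{-2}P(ns-\psi(y))+\tfrac12|y|^2.$$
With $u=(1,-\nabla\psi/n)$ we have
$$\nabla^2\Phi=P''\,u\otimes u+\operatorname{diag}\big(0,\ \mathrm{Id}-n^{-2}P'\,\nabla^2\psi\big)\ge-C\,\mathrm{Id}.$$
Moreover, $|\Phi|,|\nabla\Phi|\le C$ on the unit cube.

Fix a nonnegative $\chi\in C_c^\infty((0,1)^d)$ equal to $1$ near $[\frac14,\frac34]^d$. For a suitable constant $C_0\ge1$, the function $\varphi_k=\chi\Phi/C_0$ satisfies (ii).

*Step 3: the boxes.* Put $w_k=1/(4nL)$ and $\ell_k=\sigma_J$. For each cube $R$ of generation $J$ and each integer $i\in[n/4,3n/4)$, take the box
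$$\Big[\frac{i+\psi(R)}n,\ \frac{i+\psi(R)}n+w_k\Big]\times R,$$
where $\psi(R)$ is the value of $\psi$ on $R$. There are $nL/2=M_k$ such boxes, and they satisfy (i). On each of them $\nabla^2\varphi_k\ge C_0^{-1}\operatorname{diag}(L,1,\dots,1)$.

Since $Lw_k^2=J^{-4}4^{-J}/16\le\ell_k^2$, property (iii) holds with $a_k=Lw_k^2/(2C_0)$. This number has the stated form, and $2a_k\le w_k\le\ell_k$. $\square$

**Lemma 5.3.** *For $d\in\{1,2,3\}$ there is a compact $d$-realizable set $N$ with $\dim_HN\ge(d+1)/4$.*

*Proof.* Put $\alpha_k=a_1\cdots a_k$, $W_k=w_1\cdots w_k$ and
$$\Lambda_k=\operatorname{diag}(W_k,\ \ell_1\cdots\ell_k,\dots,\ell_1\cdots\ell_k),\qquad\Theta_k=\alpha_k\Lambda_k^{-2},$$
where empty products equal $1$.

The box of generation $0$ is $[0,1]^d$. A box $Q$ of generation $k-1$ is the image of $[0,1]^d$ under an affine map $T_Q$ with linear part $\Lambda_{k-1}$. The images under the maps $T_Q$ of the $M_k$ boxes of Lemma 5.2 form generation $k$. Let $\Sigma$ be the compact set of points lying in a box of every generation.

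*The function $H$.* Define
$$H(z)=|z|^2+\sum_{k\ge1}\alpha_{k-1}\sum_{Q\text{ of generation }k-1}\varphi_k(T_Q^{-1}z).$$
The $k$-th term is supported in the unit cube, and its gradient is bounded by $\alpha_{k-1}/W_{k-1}\le2^{1-k}$. So the series converges in $C^1$.

The Hessian of the $k$-th term vanishes outside the boxes of generation $k-1$. It is at least $-\Theta_{k-1}$ on those boxes, and at least $2\Theta_k$ on the boxes of generation $k$. Also, $\nabla^2|z|^2=2\Theta_0$. At a point lying in generation $i$ but not in generation $i+1$, the only term that can contribute negatively is thus the $(i+1)$-th, and its contribution is at least $-\Theta_i$.

It follows that all partial sums are convex, and that those of order at least $k$ have Hessian at least $\Theta_k$ on the boxes of generation $k$. Hence $H$ is convex, and
$$\Delta_\xi(z)\ge\tfrac12\alpha_k|\Lambda_k^{-1}(z-\xi)|^2$$
whenever $\xi$ and $z$ lie in the same box of generation $k$.

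Let $\xi\in\Sigma$. By Lemma 5.2(i), its box of generation $k$ contains the ellipsoid $|\Lambda_k^{-1}(z-\xi)|\le\frac14$. On the boundary of this ellipsoid $\Delta_\xi\ge\alpha_k/32$. By convexity, $\Delta_\xi(z)\ge\frac18\alpha_k|\Lambda_k^{-1}(z-\xi)|$ on and outside that boundary. Therefore

$$\Delta_\xi(z)\ge\varepsilon_k|z_1-\xi_1|\quad\text{if }|z_1-\xi_1|\ge W_k/4,\qquad\text{where }\varepsilon_k:=\frac{\alpha_k}{8W_k}\downarrow0.\tag{5.2}$$

*The function $g$.* Let $S_k$ be the projection of generation $k$ on the first axis. It consists of $M_1\cdots M_k$ disjoint intervals of length $W_k$. The projection of $\Sigma$ is the nowhere dense set $S=\bigcap S_k$.

Define $\gamma=\varepsilon_1$ outside $S_1$, $\gamma=\varepsilon_k$ on $S_{k-1}\setminus S_k$ for $k\ge2$, and $\gamma=0$ on $S$. Then $g(s)=\int_0^s\gamma$ is strictly increasing.

Let $\xi\in\Sigma$ and $z_1\ne\xi_1$. Let $k\ge1$ be the least index for which $z_1$ lies outside the interval of $S_k$ containing $\xi_1$. Then $|z_1-\xi_1|\ge W_k/4$, and $\gamma\le\varepsilon_k$ between $z_1$ and $\xi_1$. By (5.2),
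$$|g(z_1)-g(\xi_1)|\le\varepsilon_k|z_1-\xi_1|\le\Delta_\xi(z).$$
Since $k\to\infty$ as $z_1\to\xi_1$, this proves (5.1). So $N=g(S)$ is $d$-realizable.

*The dimension.* Two points of $S$ in different intervals of $S_k$ are separated by an interval of length $W_k/4$ contained in $S_k\setminus S_{k+1}$. Their images under $g$ thus differ by at least $\varepsilon_{k+1}W_k/4\ge\alpha_{k+1}/32$.

Take the probability measure on $S$ that gives equal mass to the intervals of each $S_k$, and transport it by $g$. A set of diameter $\rho\in[\alpha_{k+2}/32,\alpha_{k+1}/32)$ then has mass at most $(M_1\cdots M_k)^{-1}$. Since
$$\log_2(M_1\cdots M_k)\sim\tfrac{d+1}2k^2,\qquad\log_2(1/\alpha_{k+2})\sim2k^2,$$
this mass is $O(\rho^{\beta})$ for every $\beta<(d+1)/4$. The assertion follows from (F2). $\square$

**Lemma 5.4.** *Every nonempty Lebesgue null set $N\subset\mathbb R$ is $4$-realizable.*

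*Proof.* From (F4), by rescaling and cutting off, we obtain $\psi_0\in C^2(\mathbb R^3)$ supported in the open unit ball, which takes every value in $[0,1]$ at a critical point in that ball. Let $\zeta:\mathbb R\to\mathbb R$ be smooth, with $\zeta=0$ on $[-1,1]$ and $\zeta(t+3)=\zeta(t)+1$. Put
$$\psi(y)=\zeta(y_1)+\sum_{i\in\mathbb Z}\psi_0(y_1-3i,y_2,y_3).$$
Every real number is a critical value of $\psi$, and $c:=1+\sup\|\nabla^2\psi\|$ is finite.

Choose open sets $\mathbb R=V_0\supset V_1\supset\cdots\supset N$ with $|V_j|\le4^{-j}$ for $j\ge1$. The function
$$v(t)=\int_0^t\sum_{j\ge0}2^j\mathbf 1_{V_j}$$
is an increasing homeomorphism of $\mathbb R$. Put $g=v^{-1}$ and $O_j=v(V_j)$. Then

$$g(s')-g(s)\le2^{-j}(s'-s)\qquad\text{whenever }[s,s']\subset O_j.\tag{5.3}$$

In particular, $g'=0$ on $v(N)$.

By summing bump functions with small coefficients, choose $\rho_j\in C^2(\mathbb R)$ such that
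$$|\rho_j''|\le1,\qquad\rho_j>0\text{ on }O_{j+1},\qquad0\le\rho_j\le\tfrac12\operatorname{dist}(\cdot,\mathbb R\setminus O_{j+1}).$$
For $z=(s,y)\in\mathbb R\times\mathbb R^3$ put
$$G_j(z)=\max\{0,\ |s-\psi(y)|-\rho_j(s)\},\qquad H(z)=\sum_{j\ge0}2^{1-j}\Big(G_j(z)+\frac c2|z|^2\Big).$$
Each bracket is a maximum of three convex functions, and $0\le G_j\le|s-\psi(y)|$. So $H$ is finite and convex. Let
$$\Sigma=\{(\psi(\eta),\eta):\ \nabla\psi(\eta)=0,\ \psi(\eta)\in v(N)\}.$$
Then $\{g(\xi_1):\xi\in\Sigma\}=N$.

Fix $\xi=(\psi(\eta),\eta)\in\Sigma$. Each $G_j$ vanishes near $\xi$, and $G_j(z)=O(|z-\xi|)$ uniformly in $j$. Hence $\sum2^{1-j}G_j(z)=o(|z-\xi|)$. Thus $H$ is differentiable at $\xi$, and
$$\Delta_\xi(z)=\sum_{j\ge0}2^{1-j}\Big(G_j(z)+\frac c2|z-\xi|^2\Big).$$

It remains to check the inequality in (5.1) when $\delta:=\xi_1-s>0$. Let $j$ be the largest index with $[s,\xi_1]\subset O_j$; it exists because $O_0=\mathbb R$ and $|V_j|\to0$. Then $\rho_j(s)\le\delta/2$. Since $\nabla\psi(\eta)=0$, we also have $|s-\psi(y)|\ge\delta-\frac c2|y-\eta|^2$. Keeping only the $j$-th term of the last series and using (5.3), we get
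$$\Delta_\xi(z)\ge2^{-j}\delta\ge g(\xi_1)-g(s).\qquad\square$$

**Theorem 5.1.** *Let $Y=\mathbb R^m$, with any cones as in Section 2. Let $d\in\{1,2,3,4\}$, and let $X$ be a separable normed space with $\dim X\ge d$. Then data with $f_1$ linear, $f_2=0$ and $h_2$ of rank at most $d$ can be chosen as follows.*

(i) *If $d\le3$, so that*
$$\dim_H\mathcal E_0=\dim_H\mathcal E=m-\frac{3-d}4.$$

(ii) *If $d=4$ and $N\subset\mathbb R$ is a given null set, so that $\kappa^{-1}(N)\subset\mathcal E_0$. In particular,* (WR) *can fail at a global minimum for every $b$ in a dense $G_\delta$ subset of $\mathbb R^m$.*

*Proof.* (i) Lemmas 5.1 and 5.3, together with (F2), give $\dim_H\mathcal E_0\ge m-1+(d+1)/4$. Theorem 4.1 gives the opposite inequality for the larger set $\mathcal E$.

(ii) Apply Lemmas 5.1 and 5.4. For the last assertion, take for $N$ a dense $G_\delta$ null set. $\square$

**Remark 5.1.** For one scalar constraint we may take $\kappa(b)=b$. Proposition 4.1 and Theorem 5.1(ii) then give a complete description on any separable space of dimension at least four. A subset of $\mathbb R$ is contained in the exceptional set of some problem if and only if it is Lebesgue null.

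**Remark 5.2.** The function $\psi$ of Lemma 5.4 is DC on $\mathbb R^3$, and the constraint $\psi(x)\ge b$ violates the Mangasarian–Fromovitz condition at some feasible point for every $b$. Nevertheless, by Theorem 4.1, for each DC objective the rule (SR) holds at all local minima for a residual set of $b$ of full measure. So Theorem 4.1 cannot be obtained from generic validity of that qualification condition on the feasible set.
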